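# Two short proofs for the deconvolution of compactly supported densities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Density deconvolution is the problem of estimating the density $f$ of unobserved variables $X_1,\dots,X_n$ from the data $Y_j=X_j+\varepsilon_j$. The errors $\varepsilon_j$ have density $g$, and all $X_j,\varepsilon_j$ are independent. The classical theory of Carroll & Hall (1988) and Fan (1991) requires the Fourier transform $g^{ft}(t)=\int e^{itx}g(x)\,dx$ to be known and non-zero everywhere.

Meister (2005) showed that, for compactly supported $f$, it suffices that $g^{ft}$ is known and bounded away from zero on an interval around the origin. His estimator fits a polynomial to the empirical version of $f^{ft}$ on that interval and extrapolates it. For fixed support and Sobolev smoothness $\beta$, its mean integrated squared error (MISE) is of order $(\ln\ln n/\ln n)^{2\beta}$. He also allowed slowly growing supports and, for $\beta$ and the Sobolev radius large enough, proved a matching lower bound.

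The method was carried over to multivariate signals with unknown noise by Gassiat, Le Corff & Lehéricy (2022), and to repeated measurements by Capitao-Miniconi, Gassiat & Lehéricy (2024). These papers also work with truncated Taylor series, and both contain two-point lower bounds in their own models. For deterministic noise, Demanet & Townsend (2019) and Isaev & Novikov (2020) analyse extrapolation through the decay of Chebyshev coefficients of analytic functions.

This note gives simpler proofs of both of Meister's theorems, for his estimator and his classes.

For the upper bound, Meister expands $f^{ft}$ in a Taylor series, projects the remainder, and balances its smallness against the growth of the Legendre polynomials. We need no expansion of $f^{ft}$. The bias is orthogonal to all polynomials of low degree, so it has many zeros, and Rolle's theorem bounds it directly on the whole line. The same lemma bounds the variance. That least-squares polynomials interpolate is a classical fact (see Phillips (2003)). Our contribution is to use it outside the interval of fitting, where it replaces the whole bias calculation.

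For the lower bound, Meister mollifies a Legendre polynomial. To bound its norm from below he needs a separate lemma, based on Bernstein's inequality for Legendre polynomials and Bruns' inequality for their zeros. We instead multiply a binomial mixture of bumps by a cosine. The product is a finite difference of high order, and each required property follows in a few lines. Cosine perturbations are familiar in deconvolution (e.g. Hall & Meister (2007)), and so is moment matching by laws on the even and the odd integers (e.g. Diakonikolas, Kane & Stewart (2015), Appendix B). A related combination of parity with an oscillating kernel is used for a different stability problem in arXiv:2612.32456. The two-point argument is Le Cam's, and the choice of the error density is Meister's.

The proofs also widen the admissible range of one tuning constant and weaken the restriction on $\beta$ in the lower bound. One correction is needed: Meister's consistency statement is false unless $f$ is square integrable, and we prove it under that necessary condition.

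## 2. Methodology

We recall the setting of Meister (2005). Let $\|\cdot\|$ and $\|\cdot\|_1$ denote the norms of $L_2(\mathbb R)$ and $L_1(\mathbb R)$, and put $\|u\|_{H}^2=\int|u^{ft}(t)|^2(1+t^2)^\beta dt$. For positive $\mu,\nu,S,C,\beta$, the error density and the target density range over

$$\mathcal G_{\mu,\nu}=\{g\text{ density}:\ |g^{ft}(t)|\ge\mu\text{ for }|t|\le\nu\},$$

$$\mathcal F_{S;C,\beta}=\{f\text{ density supported on }[-S,S]:\ \|f\|_H^2\le C\}.$$

Of $g^{ft}$, only the restriction to $[-\nu,\nu]$ is known.

The Legendre polynomials are $\tilde P_k(x)=(2^kk!)^{-1}(d/dx)^k(x^2-1)^k$. Their rescaled versions $P_k(t)=\{(2k+1)/(2\nu)\}^{1/2}\tilde P_k(t/\nu)$ are orthonormal on $[-\nu,\nu]$. Apart from this, we use only that the leading coefficient of $\tilde P_k$ is $2^{-k}\binom{2k}{k}\le2^k$.

Given a degree $m_n$ and a cut-off $\omega_n$, the estimator is defined by

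$$\hat\Psi_n(t)=\frac1n\sum_{j=1}^n\sum_{k=0}^{m_n}P_k(t)\int_{-\nu}^{\nu}P_k(s)\,\frac{e^{isY_j}}{g^{ft}(s)}\,ds,\tag{1}$$

$$\hat f_n(x)=\operatorname{Re}\frac1{2\pi}\int e^{-itx}L(t/\omega_n)\hat\Psi_n(t)\,dt.\tag{2}$$

Here $L$ is measurable, supported on $[-1,1]$ and continuous at $0$, with $|L|\le1$ and $L(0)=1$.

## 3. Asymptotic properties

We write $\mathrm{MISE}_n(g,f)=E\|\hat f_n-f\|^2$. The endpoint $S=S_n$ may depend on $n$. Throughout, $\delta\in[0,1)$ is fixed, and

$$r_n=(\ln n)^{-2\beta(1-\delta)}(\ln\ln n)^{2\beta}.$$

**Theorem 1** *Let $S_n\le\tilde S_n=O((\ln n)^\delta)$ with $\tilde S_n$ known. In (2), take $m_n=\lfloor C_1\ln n/\ln\ln n\rfloor$ and $\omega_n=C_2m_n/\tilde S_n$, where $0<C_1<1/2$ and $0<C_2<1/e$.*

*(a) If $|L(s)-1|=O(|s|^\beta)$ as $s\to0$, then*

$$\sup_{g\in\mathcal G_{\mu,\nu}}\ \sup_{f\in\mathcal F_{S_n;C,\beta}}\mathrm{MISE}_n(g,f)=O(r_n).$$

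*(b) If $S_n=S$ is fixed, then $\mathrm{MISE}_n(g,f)\to0$ for every $g\in\mathcal G_{\mu,\nu}$ and every square integrable density $f$ supported on $[-S,S]$.*

This is Theorem 1 of Meister (2005), with his condition $C_2<1/(2e)$ relaxed to $C_2<1/e$. He states part (b) without square integrability, and his proof takes it to follow from bounded support. It does not, as $f(x)=1/(2\sqrt x)$ on $(0,1)$ shows. Since $\hat f_n\in L_2(\mathbb R)$, the MISE is infinite whenever $f\notin L_2(\mathbb R)$. So part (b) covers every density for which the assertion can hold.

The next theorem gives the matching lower bound.

**Theorem 2** *Suppose that $0<c_1\le S_n(\ln n)^{-\delta}\le c_2$, that $\beta>\delta/(2-2\delta)$, and that $C$ is large enough in terms of $\beta$ and $c_1$. Let $g$ be any density whose Fourier transform has compact support. Then there is $c>0$ such that, for all large $n$, every estimator $\tilde f_n$ based on $Y_1,\dots,Y_n$ and on full knowledge of $g$ satisfies*

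$$\sup_{f\in\mathcal F_{S_n;C,\beta}}E\|\tilde f_n-f\|^2\ge c\,r_n.$$

*In particular, for $\mu\in(0,1)$ and $\nu>0$, the supremum of the risk over $g\in\mathcal G_{\mu,\nu}$ and $f\in\mathcal F_{S_n;C,\beta}$ is at least $c\,r_n$.*

For the last assertion, take $g(x)=(1-\cos\nu'x)/(\pi\nu'x^2)$ with $\nu'=\nu/(1-\mu)$. Then $g^{ft}(t)=(1-|t|/\nu')_+$, so $g\in\mathcal G_{\mu,\nu}$. This transform is piecewise differentiable with bounded derivative, as Meister's Theorem 2 requires. That theorem assumes $\beta>(\delta+1/2)/(1-\delta)$ and is therefore contained in ours. For fixed support, that is $\delta=0$, every $\beta>0$ is now covered.

## 4. Lemmas and Proofs

The upper bound rests on one elementary fact.

**Lemma 1** *Let $k\ge0$, and let $u:\mathbb R\to\mathbb C$ be $k$ times continuously differentiable and orthogonal on $[-\nu,\nu]$ to all polynomials of degree less than $k$. Then*

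$$|u(t)|\le\frac{(|t|+\nu)^k}{k!}\,\sup_{\mathbb R}|u^{(k)}|\qquad\text{for all }t\in\mathbb R.$$

**Proof of Lemma 1:** Fix $t$. Replacing $u$ by $\operatorname{Re}(e^{i\theta}u)$, where $e^{i\theta}u(t)=|u(t)|$, we may assume that $u$ is real. We may also assume $k\ge1$ and $u(t)\ne0$.

The function $u$ has $k$ distinct zeros $z_1,\dots,z_k$ in $[-\nu,\nu]$. Otherwise, let $p(s)$ be the product of the factors $s-z$ over the sign changes $z$ of $u$ in $(-\nu,\nu)$. Then $\deg p<k$, while $up$ has constant sign and finitely many zeros on $[-\nu,\nu]$. This contradicts orthogonality.

Choose $A$ so that $u(s)-A\prod_j(s-z_j)$ vanishes at $s=t$ as well. By Rolle's theorem, its $k$th derivative has a zero $\xi$. Hence $A=u^{(k)}(\xi)/k!$, and $|u(t)|\le|A|(|t|+\nu)^k$. ■

**Proof of Theorem 1:** Write $M=m_n+1$ and $\omega=\omega_n$, and let $|t|\le\omega$.

*Bias.* Since $Ee^{isY_j}=f^{ft}(s)g^{ft}(s)$, the polynomial $E\hat\Psi_n$ is the orthogonal projection of $f^{ft}$, in $L_2([-\nu,\nu])$, onto the polynomials of degree less than $M$. So Lemma 1 applies to $u=f^{ft}-E\hat\Psi_n$ with $k=M$. As $|u^{(M)}|=|(f^{ft})^{(M)}|\le S_n^M$ and $M!\ge(M/e)^M$, it gives

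$$|E\hat\Psi_n(t)-f^{ft}(t)|\le\{eS_n(\omega+\nu)/M\}^M.\tag{3}$$

*Variance.* Lemma 1 also applies to $u=P_k$, for which $u^{(k)}/k!$ is the leading coefficient. With $2k+1\le4^k$, it gives $|P_k(t)|\le(2\nu)^{-1/2}(4+4\omega/\nu)^k$. Each integral in (1) has modulus at most $(2\nu)^{1/2}/\mu$, by the Cauchy–Schwarz inequality. Summing the geometric series, we see that $\hat\Psi_n(t)$ is an average of $n$ independent terms bounded by $\mu^{-1}(4+4\omega/\nu)^M$. Together with (3), this yields

$$E|\hat\Psi_n(t)-f^{ft}(t)|^2\le\Delta_n:=\frac{(4+4\omega/\nu)^{2M}}{\mu^2n}+\Big\{\frac{eS_n(\omega+\nu)}{M}\Big\}^{2M}.$$

By Parseval's identity and $|L|\le1$, we obtain

$$\mathrm{MISE}_n(g,f)\le\frac{2\omega\Delta_n}{\pi}+\frac1\pi\int|L(t/\omega)-1|^2|f^{ft}(t)|^2dt.\tag{4}$$

*Rates.* The endpoint $S_n$ is bounded away from zero. In (b) it is fixed, and in (a) any member $f$ of the class gives $1\le2S_n\|f\|^2\le S_nC/\pi$. Hence

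$$\omega=O(M),\qquad 1/\omega=O\big((\ln n)^{\delta-1}\ln\ln n\big).$$

Since $M\ln M\sim C_1\ln n$, the first term of $\Delta_n$ is at most $n^{2C_1-1+o(1)}$. In the second term, the base is at most $eC_2+o(1)$, and $eC_2<1$. Thus $\omega\Delta_n$ tends to zero faster than every power of $1/M$, and therefore faster than every power of $1/\omega$.

In (a), the boundedness of $L$ makes $|L(s)-1|\le\text{const.}\,|s|^\beta$ valid for all $s$. So (4) is $O(\omega^{-2\beta})=O(r_n)$, uniformly in $f$ and $g$. In (b), the integral in (4) tends to zero by dominated convergence, because $f^{ft}\in L_2(\mathbb R)$. ■

**Proof of Theorem 2:** Write $S=S_n$ and put

$$K=\Big\lceil\frac{2\ln n}{(1-\delta)\ln\ln n}\Big\rceil,\qquad a=S/K,\qquad\lambda=\pi/a,\qquad\eta=S^{1/2}a^\beta.$$

Then $a\asymp(\ln n)^{\delta-1}\ln\ln n$, so $a^{2\beta}\asymp r_n$. The condition on $\beta$ gives $\eta\to0$. We take $n$ so large that $a\le1$, $\eta\le1$ and $S\ge c_1$.

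Fix an infinitely differentiable density $\varphi$ supported on $[-1,0]$, and let $\varphi_S(x)=\varphi(x/S)/S$. Define

$$f_0(x)=2^{-K}\sum_{j=0}^K\binom Kj\varphi_S(x-ja),\qquad h(x)=f_0(x)\cos\lambda x,\qquad f_1=f_0+\eta h.$$

Let $Du(x)=\{u(x)-u(x-a)\}/2$. Since $\cos\lambda x=(-1)^j\cos\lambda(x-ja)$, the binomial theorem gives

$$h=D^Kh_0,\qquad\text{where }h_0(x)=\varphi_S(x)\cos\lambda x.\tag{5}$$

*Membership in the class.* By (5) we have $\int h=0$, and clearly $|h|\le f_0$. So $f_0$ and $f_1$ are densities supported on $[-S,S]$. As $f_0$ is an average of translates of $\varphi_S$,

$$\|f_0\|_H\le\|\varphi_S\|_H\le BS^{-1/2},\qquad\text{where }B^2=\int|\varphi^{ft}(s)|^2(1+s^2/c_1^2)^\beta ds<\infty.$$

Next, $h^{ft}(t)=\{f_0^{ft}(t+\lambda)+f_0^{ft}(t-\lambda)\}/2$ and $1+(t\pm\lambda)^2\le(1+\lambda)^2(1+t^2)$. Therefore

$$\eta\|h\|_H\le\eta(1+\lambda)^\beta\|f_0\|_H\le5^\beta B.$$

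Thus $f_0,f_1\in\mathcal F_{S;C,\beta}$ whenever $C\ge B^2(c_1^{-1/2}+5^\beta)^2$.

*Separation.* The function $\cos^2\lambda x$ has period $a$. Hence

$$\|h\|_1\ge\int f_0(x)\cos^2(\lambda x)\,dx=\int\varphi(y)\cos^2(\pi Ky)\,dy\longrightarrow\frac12,$$

by the Riemann–Lebesgue lemma. For large $n$ we get $1/3\le\|h\|_1\le(2S)^{1/2}\|h\|$, and so

$$\|f_1-f_0\|^2=\eta^2\|h\|^2\ge a^{2\beta}/18.\tag{6}$$

*Closeness of the observations.* Let $p_i=f_i*g$ be the density of $Y_1$ under $f_i$. Fix a Schwartz function $v$ with $v^{ft}=1$ on the support of $g^{ft}$, so that $g=g*v$. Because $D$ commutes with convolution, (5) gives

$$h*g=h_0*g*(Dv)*\cdots*(Dv),$$

with $K$ factors $Dv$. Since $\|h_0\|_1\le1$ and $\|Dv\|_1\le a\|v'\|_1$, we obtain, for large $n$,

$$\|p_1-p_0\|_1\le(a\|v'\|_1)^K=n^{-2+o(1)}\le1/n.\tag{7}$$

*Conclusion.* By (7), $\int\min(p_0,p_1)\ge1-1/(2n)$. The minimum of the two joint densities of $Y_1,\dots,Y_n$ therefore has integral at least $\{1-1/(2n)\}^n\ge1/2$. For every sample,

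$$\|\tilde f_n-f_0\|^2+\|\tilde f_n-f_1\|^2\ge\tfrac12\|f_1-f_0\|^2.$$

Integrating this inequality against that minimum and using (6), we arrive at

$$\max_{i=0,1}E_{f_i}\|\tilde f_n-f_i\|^2\ge\tfrac18\|f_1-f_0\|^2\ge a^{2\beta}/144\ge c\,r_n.\qquad\blacksquare$$
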